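# A switching metric for sequential decoding that attains the random coding and Pareto exponents together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stack decoding of random tree codes for a memoryless source with side information at the decoder, sent over a noiseless link or a discrete memoryless channel. Performance is averaged over the code and measured by the error exponent with delay and the Pareto exponent of computation. The bias of the usual metric trades one against the other. We show that whenever the two separate optima are positive and finite, a single metric attains both. It switches among three branch metrics and pays a penalty logarithmic in the time between switches. A version with constant update cost comes arbitrarily close to both optima. For symmetric systems we prove that the logarithm is necessary. A metric that respects the symmetry, falls linearly along some path, and is additive up to $o(\log n)$ over $n$ branches cannot attain both exponents.

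## I. Introduction

Consider a source that is encoded as it arrives by a random tree code, and decoded by the Stack Algorithm with the help of side information. Palaiyanur and Sahai [1] evaluate this scheme in two ways: by how fast the probability of error decays with delay, and by which moments of the decoder's computation are finite. Each measure has its own limit. For errors it is the random coding exponent $E_r$. For computation it is the Pareto exponent $\rho_c$ imposed by guessing.

The metric in [1], as in Jelinek's analysis of channel coding [2], is a sum of log-likelihoods with a constant bias on each branch. A small bias makes the decoder search widely and attains $E_r$. The larger Fano bias is the classical choice for computation. This paper asks whether the resulting tradeoff belongs to sequential decoding or only to the form of the metric.

It belongs to the metric. We keep the encoder and the Stack Algorithm, and give a metric that attains $E_r$ and $\rho_c$ together whenever they are positive and finite. The result covers binning with side information, joint source-channel coding and ordinary channel coding, for both fully random tree codes and time-varying convolutional codes.

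For symmetric systems, which include the examples of [1] and the binary symmetric channel, we also find how far from additive such a metric must be. Among metrics that respect the symmetry and fall linearly along some path, a departure of order $\log n$ suffices and a departure of $o(\log n)$ does not.

| Decoder | Error exponent guaranteed | Moments guaranteed finite |
|---|---|---|
| Maximum likelihood [3] | $E_r$ | no guarantee |
| Stack, bias set for errors [1] | $E_r$ | order $\rho_e$, where $\rho_e\le1$ and $\rho_e<\rho_c$ |
| Stack, Fano bias (channel coding) | $E_r/2$ when $\rho_e=1$ [4] | orders below $\rho_c$ [5], [6] |
| Stack, switching metric (Theorem 1) | $E_r$ | orders below $\rho_c$ |

*Table I. Guarantees for random tree codes. Here $\rho_e$ is the Gallager parameter that attains $E_r$.*

Table I compares the result with earlier work. The dependence of both measures on the bias is studied in [1], [2], and by Khina, Halbawi and Hassibi [4]. The limit on computation is due to Jacobs and Berlekamp [7], Arıkan [8], and Arıkan and Merhav [9]. Hashimoto and Arimoto [10] treated higher moments for linear channel codes. Miyamoto, Combes and Yang [11] recently asked a similar question about noise-guessing decoders for block codes, where tuning one parameter turns out to be enough.

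Several ingredients come from elsewhere. Arıkan [12] used a minimum of several metrics for multiple access channels. The switching recursion is of the kind used in change detection [13] and in coding piecewise stationary sources [14], [15], where locating a change costs about $\log n$ bits. The last step of our converse is a small analogue of Pavlov's theorem [16] that equilibrium states are unique when distortion grows more slowly than $\log n$.

Section II sets up the problem. Section III defines the metric, states the theorems and outlines the proofs. Section IV works through the example of [1], and the appendix contains the proofs.

## II. Streaming coding with a stack decoder

### A. Problem definition

All alphabets are finite and logarithms are to base 2. The pairs $(U_t,V_t)$ are IID with law $Q$. At time $t$ the encoder sends a symbol $x(u_1^t)$ through a memoryless channel $W$. The decoder observes $\omega_t=(v_t,y_t)$, where $y_t$ is the channel output, and produces an estimate $\hat u_1^t(t)$.

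Several source symbols or channel uses per branch are handled by grouping. *Binning at rate $R$* is the case in which $W$ is noiseless on $2^R$ letters and the inputs are uniform.

The $i$th incorrect subtree $\mathcal C_i$ is the set of source strings whose first disagreement with the true sequence is at position $i$. Let $N_i$ be the number of its nodes that the decoder ever examines, and let

$$P_e(d)=\sup_n P\big(\hat u_1^n(n+d)\ne u_1^n\big).$$

The *error exponent with delay* and the *Pareto exponent* are

$$E^*=\liminf_{d\to\infty}-\frac1d\log P_e(d),\qquad \gamma^*=\sup\Big\{\gamma\ge0:\ \sup_i\mathbb E[N_i^\gamma]<\infty\Big\}.$$

As in [1], these quantities include the randomness of the code.

### B. The codes and the decoder

Fix an input distribution $\beta$. We use two ensembles.

* In the *fully random* ensemble, the labels $x(z)$ of all nodes $z$ are IID with law $\beta$.
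* In the *convolutional* ensemble, $\mathcal U$ is a subset of a finite field $\mathbb F$ and $x(z_1^t)=\chi(g_{t,0}+\sum_{s=1}^t z_sg_{t,s})$. The $g_{t,s}$ are IID and uniform on $\mathbb F^m$, and $\chi$ maps the uniform law to $\beta$.

The $t$th *branch* of a node $z$ is the triple $b_t=(z_t,x(z_1^t),\omega_t)$. With $P(y)=\sum_x\beta(x)W(y|x)$, the weight of a branch $b=(u,x,(v,y))$ is

$$f(b)=\frac{Q(u|v)W(y|x)}{P(y)}.$$

Nodes with a branch of weight zero are discarded. A *metric* $\Gamma$ is a real function of the string of branches, equal to zero on the empty string. The metric of [1] is $\sum_t(G+\log f(b_t))$, up to a shift of the bias $G$ in the case of binning.

The stack starts with the root and is ordered by $\Gamma$, with ties broken by a fixed order on nodes. At time $n$, while the top node has length less than $n$, the decoder *expands* it: the node is removed, and its children are examined and inserted. The decoder then outputs the top node.

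## III. Main results

### A. Functions of interest

For a function $\varphi$ of a branch, write

$$\langle\varphi\rangle_\omega=\sum_{u,x}\beta(x)\varphi(u,x,\omega).$$

This is the expected sum of $\varphi$ over the children of a false node. Note that $\langle f\rangle_\omega=1$. The true branches are IID, and for a true branch $\mathbb E[\varphi]=\mathbb E\langle f\varphi\rangle_\omega$. Define

$$h_\rho(\omega)=\big\langle f^{1/(1+\rho)}\big\rangle_\omega,\qquad \Lambda(\rho)=-\log\mathbb E\big[h_\rho(\omega)^{1+\rho}\big].$$

In the notation of [1], $\Lambda=E_0-E_{si}$, which equals $\rho R-E_{si}(\rho)$ for binning. It is concave, with $\Lambda(0)=0$ and $\Lambda'(0)=I(\beta,W)-H(U|V)$.

**Standing assumption.** $\Lambda'(0)>0$, and $\Lambda(\rho)<0$ for some $\rho>0$.

For binning this says $H(U|V)<R<\log\max_v|\{u:Q(u|v)>0\}|$.

Let $\rho_c$ be the positive zero of $\Lambda$. Let $\rho_e$ maximize $\Lambda$ on $[0,1]$, and put $E_r=\Lambda(\rho_e)$. Then $E_r>0$ and $0<\rho_e<\rho_c$. We use three branch metrics:

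$$m_1=\rho_e\log\frac{f^{1/(1+\rho_e)}}{h_{\rho_e}}-E_r,\qquad m_2=\rho_c\log\frac{f^{1/(1+\rho_c)}}{h_{\rho_c}},\qquad m_3=\frac{\rho_c}{1+\rho_c}\log f .$$

Each is extended to strings by addition.

### B. Attaining both exponents

Let $c(\ell)\ge0$ be nondecreasing. The *switching metric with penalty $c$* is

$$\Gamma(b_1^n)=\min_{0\le k<n}\Big\{\Gamma(b_1^k)+\min_{j\in\{1,2,3\}}m_j(b_{k+1}^n)+c(n-k)\Big\}.\tag{1}$$

Thus the path is cut into segments, and each segment is scored by one branch metric plus the penalty for its length. The path receives the lowest total that can be obtained in this way.

**Theorem 1 (Both exponents).** *Under the standing assumption, for either ensemble, the switching metric with $c(\ell)=2\log(2\ell+2)$ gives*

$$E^*\ge E_r\quad\text{and}\quad\gamma^*\ge\rho_c .$$

Evaluating (1) at depth $n$ takes $O(n)$ arithmetic operations, the same order as computing a convolutional label there. A constant penalty $c$ needs only three numbers per node. In that case $\Gamma=\min_j\Gamma_j$ on nonempty strings, where $\Gamma_j(\emptyset)=\infty$ and

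$$\Gamma_j(b_1^n)=m_j(b_n)+\min\{\Gamma_j(b_1^{n-1}),\ \Gamma(b_1^{n-1})+c\}.$$

**Theorem 2 (Constant update cost).** *In the setting of Theorem 1, for every $s\in(0,1)$, a sufficiently large constant penalty gives $E^*\ge sE_r$ and $\gamma^*\ge s\rho_c$.*

The next statement adapts the classical converses [8], [9], [17]. It shows that for the fully random ensemble, Theorem 1 is optimal in each coordinate.

**Proposition 1 (Separate limits).** *Under the standing assumption, for the fully random ensemble, every decoder has $E^*\le E_r$, and the Stack Algorithm with any metric has $\gamma^*\le\rho_c$.*

### C. The necessary departure from additivity

Call the system *symmetric* if each branch of positive weight can be assigned a letter in a finite set $\mathcal A$ so that:

* $f$ is a function of the letter;
* $\mu(a)=\langle 1(\text{letter}=a)\rangle_\omega$ is positive and does not depend on $\omega$.

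Binning without side information is symmetric, with letter $u$. So is binning a uniform source when $V$ is $U$ plus independent noise in a finite group, with letter $v-u$. Both remain symmetric over a binary symmetric channel with uniform inputs, if $x\oplus y$ is appended to the letter.

For a metric that is a function of the string of letters, define its *defect* by

$$\Delta(n)=\sup\big\{|\Gamma(ww')-\Gamma(w)-\Gamma(w')|:\ w,w'\in\mathcal A^*,\ |w'|\le n\big\}.$$

Call the metric *proper* if $\liminf_n n^{-1}\min_{|w|=n}\Gamma(w)<0$. Some such normalization is needed, because an increasing transformation makes any metric bounded without changing the decoder. An additive metric is proper as soon as one letter has a negative score.

**Theorem 3 (A logarithmic defect is necessary).** *Consider a symmetric system satisfying the standing assumption, with the fully random ensemble. Let $\Gamma$ be a proper metric on strings of letters with $\Delta(n)=o(n)$. If it gives $E^*=E_r$ and $\gamma^*=\rho_c$, then*

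$$\liminf_{n\to\infty}\frac{\Delta(n)}{\log n}>0 .$$

In this setting, therefore, no proper metric that is additive or has finite memory attains both exponents. The metric of Theorem 1 has $\Delta(n)\le2\log(2n+2)$ by (3) below. It is proper, since $f<1$ for some letter when $\rho_c$ is finite. The order $\log n$ is thus exact.

### D. Proof outline

Each $m_j$ is scaled so that $\mathbb E[2^{-m_j}]\le1$ on a true branch. It is a log-likelihood ratio of the true law against a tilted alternative. Because the scales agree, the true path falls by $x$ with probability at most about $2^{-x}$, even if the alternative is allowed to switch. The penalty pays for the union bound over switching times.

A false path, on the other hand, is held below all three metrics at once. The metric $m_1$ gives the error exponent. The metric $m_2$ bounds the mean number of false nodes above a threshold, and $m_3$ bounds the higher moments of that number. These bounds hold for every observation sequence, so they can be combined with the bound on the true path.

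For Theorem 3, attaining both exponents forces two different tilted laws to be equally cheap ways for the true path to fall. A path can then change from one law to the other at any of polynomially many distinguishable times. Only a logarithmic defect can offset this freedom.

## IV. Example

In the example of [1], $U$ is a uniform bit, $V$ is $U$ observed through a binary symmetric channel with crossover probability $0.1$, and $R=0.7$. We put ten symbols and seven parities on each branch and quote biases and error exponents per symbol. Numerically,

$$\rho_e\approx0.51,\qquad E_r\approx0.052,\qquad\rho_c\approx1.18 .$$

Consider the metric $G+\log Q(u|v)$. Along a path that disagrees with $v$ at a fraction $p$ of positions, it falls at rate $\sigma(p)=\log(10/9)+p\log9-G$. Lemma 5 and (8) in the appendix give the following bounds, where $H_b$ is binary entropy.

The biases for which [1] guarantees $E_r$ are $G\le E_{si}(\rho_e)/\rho_e\approx0.598$. For all of them, with $p_1=0.1893$ and $p_2=0.312$,

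$$\gamma^*\le\frac{D(p_1\|0.1)}{\sigma(p_1)}\cdot\frac{\sigma(p_2)}{H_b(p_2)-R}<0.95 .$$

So the mean computation is not bounded, although $R$ exceeds the cutoff rate $0.678$.

The Fano bias $G=0.7$ has $\sigma(0.1728)<0$, and hence $E^*\le R-H_b(0.1728)<0.036$.

The switching metric attains the error exponent $0.052$ and the Pareto exponent $1.18$ together.

## V. Conclusion

Under the standing assumption, a stack decoder need not give up either exponent to obtain the other. In symmetric systems the tradeoff is unavoidable for proper, nearly additive metrics on letters, and it disappears at a defect of order $\log n$.

We have not determined which asymmetric systems need a nonadditive metric. It is also natural to ask whether a switching metric helps when both sources are encoded, since a false path can then leave the two true sequences at different times.

## VI. Appendix: Proofs

We write $K$ for finite positive constants that do not depend on times, delays or observations.

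Let $\mathcal F$ be generated by all the true branches. Given $\mathcal F$, false labels have law $\beta$, and the families of labels at different depths are independent. At a single depth $t$, the labels of false nodes $z^1,\dots,z^r$ are conditionally independent in the following cases:

* in the fully random ensemble, if the nodes are distinct;
* in the convolutional ensemble, if the vectors $z^a-u_1^t$ are linearly independent.

The second case holds because $g_{t,0}$ makes the true label independent of $g_{t,1},\dots,g_{t,t}$.

### A. The branch metrics

Put $r_1=\rho_e$, $r_2=\rho_c$ and $r_3=\rho_c/(1+\rho_c)$.

**Lemma 1.**

(a) *For every $\omega$, $\langle2^{m_1/r_1}\rangle_\omega=2^{-E_r/r_1}$ and $\langle2^{m_2/r_2}\rangle_\omega=\langle2^{m_3/r_3}\rangle_\omega=1$.*

(b) *For $0<s<1$, a true branch satisfies $\kappa_s:=\max_j\mathbb E[2^{-sm_j}]<1$.*

(c) *For $1/\rho_c<t<1+1/\rho_c$, there are a convex combination $m^{(t)}$ of the $m_j$ and a number $\eta_t<1$ such that $\langle2^{tm^{(t)}}\rangle_\omega\le\eta_t$ for every $\omega$.*

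*Proof.* Part (a) follows from the definition of $h_\rho$ and from $\langle f\rangle_\omega=1$.

For (b), we have $\mathbb E[2^{-m_1}]=2^{E_r}\mathbb E[h_{\rho_e}^{1+\rho_e}]=1$, and likewise $\mathbb E[2^{-m_2}]=1$. Also

$$\mathbb E[2^{-m_3}]=\mathbb E[h_{\rho_c}]\le\mathbb E[h_{\rho_c}^{1+\rho_c}]^{1/(1+\rho_c)}=1.$$

By Jensen's inequality, $\mathbb E[2^{-sm_j}]<1$ unless $m_j=0$ almost surely. In that case $f$ takes one positive value $f_\omega$ for each $\omega$, and $\langle2^{m_j/r_j}\rangle_\omega=\langle1(f>0)\rangle_\omega=1/f_\omega$. By (a), $f_\omega$ is constant. This makes $\Lambda$ linear, contrary to the standing assumption.

For (c), since $r_3<1/t<r_2$, there are positive $\alpha_j$ with $\sum\alpha_j=1$ and $\sum\alpha_jr_j=1/t$. Let $m^{(t)}=\sum\alpha_jm_j$. Hölder's inequality with weights $t\alpha_jr_j$ gives

$$\langle2^{tm^{(t)}}\rangle_\omega\le\prod_j\langle2^{m_j/r_j}\rangle_\omega^{t\alpha_jr_j}=2^{-t\alpha_1E_r}<1.\qquad\blacksquare$$

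In Sections B–D we suppose that $c(\ell)=o(\ell)$ and that $s\in(0,1)$ satisfies

$$3\sum_{\ell\ge1}2^{-sc(\ell)}\kappa_s^\ell<1,\tag{2}$$

and we prove $E^*\ge sE_r$ and $\gamma^*\ge s\rho_c$.

This gives both Theorems 1 and 2. For fixed $s$, (2) holds for a large constant penalty. For $c(\ell)=2\log(2\ell+2)$, it holds for all $s$ close enough to 1, because $3\sum_{\ell\ge1}(2\ell+2)^{-2}<1/2$.

### B. The true path

For strings of branches $w$ and $w'$,

$$\Gamma(w)+\Gamma(w')-c(|w'|)\le\Gamma(ww')\le\Gamma(w)+\Gamma(w').\tag{3}$$

The upper bound comes from concatenating segmentations.

For the lower bound, cut an optimal segmentation of $ww'$ at the end of $w$. If a segment is split, assign its penalty to the part in $w$. Since $c$ is nondecreasing, the pieces in $w$ total at least $\Gamma(w)$. Hence $\Gamma(ww')-\Gamma(w)$ is at least the score of some segmentation of $w'$ with its first penalty omitted. This proves (3).

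Define the fall of the true path from time $i$ by

$$X_i=\Gamma(u_1^{i-1})-\inf_{k\ge i-1}\Gamma(u_1^k).$$

**Lemma 2.** $\sup_i\mathbb E[2^{sX_i}]<\infty$.

*Proof.* By the cutting argument, $2^{sX_i}$ is at most 1 plus a sum of terms $2^{-s\cdot\text{score}}$. The sum runs over all finite sequences of consecutive segments starting at time $i$, and over all choices of $j$ on each segment, with the first penalty omitted. The true branches are independent, so

$$\mathbb E[2^{sX_i}]\le1+\frac{3\kappa_s}{1-\kappa_s}\sum_{n\ge0}\Big(3\sum_{\ell\ge1}2^{-sc(\ell)}\kappa_s^\ell\Big)^n,$$

which is finite by (2). ∎

For $z\in\mathcal C_i$, let $z[i]$ be its string of branches from time $i$ onward. Whenever $z$ is on top of the stack, the stack also holds a true node $u_1^k$ with $k\ge i$. So $\Gamma(z)\ge\Gamma(u_1^{i-1})-X_i$, and (3) gives

$$z\in\mathcal C_i\text{ reaches the top}\ \Longrightarrow\ \Gamma(z[i])\ge-X_i.\tag{4}$$

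### C. Probability of error

Suppose that the output at time $i-1+k$ is a node $z\in\mathcal C_i$. By (4), $m_1(z[i])+c(k)+X_i\ge0$. Markov's inequality and Lemma 1(a) bound the probability of this event, given $\mathcal F$, by

$$\min\big\{1,\ 2^{(X_i+c(k)-kE_r)/r_1}\big\}\le2^{s(X_i+c(k)-kE_r)},$$

where we used $sr_1\le1$. An error at delay $d$ is such an event for some $k>d$. Lemma 2 now gives

$$P_e(d)\le K\sum_{k>d}2^{sc(k)-skE_r}.$$

Hence $E^*\ge sE_r$.

### D. Random variable of computation

Fix $0<\gamma<s\rho_c$ and let $p=\lceil\gamma\rceil$. Since $p<1+\rho_c$, we can choose $\theta>1/\rho_c$ with $\gamma\theta\le s$ and $p\theta<1+1/\rho_c$. Put

$$S_i=\sum_{z\in\mathcal C_i}2^{\theta\Gamma(z[i])}.$$

**Lemma 3.** $\mathbb E[S_i^p\mid\mathcal F]\le K$.

*Proof.* Lemma 1(c) applies to $t=\theta,2\theta,\dots,p\theta$. Let $\eta<1$ be the largest of the corresponding $\eta_t$. Expand $S_i^p$ as a sum over tuples $(z^1,\dots,z^p)$ of nodes of $\mathcal C_i$.

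*Patterns.* At each time $i\le t\le\max_a|z^a|$, the *pattern* of a tuple consists of the active set $A=\{a:|z^a|\ge t\}$ and the following data:

* in the fully random ensemble, the partition of $A$ by equality of the prefixes of length $t$;
* in the convolutional ensemble, the space of linear relations among the vectors $(z^a)_1^t-u_1^t$, $a\in A$.

A *basis* is a set of class representatives in the first case, and a maximal linearly independent set in the second. All bases of a pattern have the same size $r$. Every $a\in A$ belongs to some basis $B_a$, since $z^a_i\ne u_i$.

As $t$ increases, $A$ can only shrink. While $A$ is fixed, the partition can only refine and the space of relations can only shrink. So a pattern that has ended never returns. Time is divided into *epochs* of constant pattern, and there are finitely many possible sequences of patterns. Fix one such sequence and the lengths of its epochs.

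*One epoch.* In an epoch of length $\ell$, put

$$w_a=2^{\theta(c(\ell)+\min_jm_j)},$$

with $m_j$ evaluated on the branches of $z^a$ in that epoch. Using the epochs as segments in (1), we see that $2^{\theta\Gamma(z^a[i])}$ is at most the product of the $w_a$ over the epochs in which $a$ is active. By considering the largest $w_a$,

$$\prod_{a\in A}w_a\le\sum_{a\in A}w_a^{|A|-r+1}\prod_{a'\in B_a\setminus\{a\}}w_{a'}.\tag{5}$$

Choose one term of (5) in each epoch. Its factors are powers $w^k$ with $1\le k\le p$, and each is at most $2^{k\theta(c(\ell)+m^{(k\theta)})}$.

*Summation.* The chosen terms involve only labels on basis paths, which are IID with law $\beta$ given $\mathcal F$. The conditional expectation therefore factors over times and basis paths. Moreover, the source symbols on the basis paths in each epoch determine the whole tuple. We may thus bound the sum over tuples by an unrestricted sum over these symbols.

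By Lemma 1(c), each basis path then contributes at most $\eta^\ell$, apart from penalties. Including the penalties and the choices in (5), an epoch contributes at most $p\,2^{p\theta c(\ell)}\eta^\ell$. This is summable in $\ell$. Summing over epoch lengths and then over the finitely many sequences of patterns proves the lemma. ∎

By (4), at most $2^{\theta X_i}S_i$ nodes of $\mathcal C_i$ are expanded, so $N_i\le|\mathcal U|(1+2^{\theta X_i}S_i)$. Jensen's inequality gives

$$\mathbb E\big[(2^{\theta X_i}S_i)^\gamma\big]\le\mathbb E\big[2^{sX_i}\,\mathbb E[S_i^p\mid\mathcal F]^{\gamma/p}\big]\le K$$

by Lemmas 2 and 3. Hence $\gamma^*\ge s\rho_c$, and Theorems 1 and 2 are proved. ∎

### E. The separate limits

From here on the ensemble is fully random. We need a standard second moment estimate.

**Lemma 4.** *In a branching process started from one individual, suppose that individuals reproduce independently and have at most $L$ children. Suppose that those in each generation have a common offspring law with mean at least $m>0$. Then the size $Y_n$ of generation $n$ satisfies*

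$$P(Y_n\ge m^n/2)\ge\frac{\min(1,m^n)}{4L(n+1)}.$$

*Proof.* The offspring variance is at most $L$ times the mean. Hence $M_n=Y_n/\mathbb EY_n$ satisfies $\mathbb EM_{n+1}^2\le\mathbb EM_n^2+L/\mathbb EY_{n+1}$. It follows that $\mathbb EM_n^2\le L(n+1)\max(1,m^{-n})$. Apply the Paley–Zygmund inequality. ∎

The standing assumption forces $H(U|V)>0$, since otherwise $\Lambda=E_0\ge0$. So with positive probability the root has two children of positive weight.

*Proof of Proposition 1.* Let $P_0$ be the law under which the $\omega_t$ are IID with their usual law $\pi$, but independent of the code. For $z\in\mathcal U^n$, let $F(z)$ be the product of its branch weights. The actual probability that $u_1^n=z$, jointly with given labels and observations up to depth $n$, is $F(z)$ times the $P_0$-probability of those labels and observations.

*Computation.* Arıkan's inequality [8] states that the number of guesses needed to find one of $L$ values $z$ from an observation $o$ has $\gamma$th moment at least

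$$(1+\ln L)^{-\gamma}\sum_o\Big(\sum_zP(z,o)^{1/(1+\gamma)}\Big)^{1+\gamma}.$$

Run the algorithm without ever inserting nodes of depth $n$. It examines those nodes in an order determined by the code and $\omega_1^n$, and the actual decoder follows an initial part of the same order. The true node has rank at most $1+\sum_{i\le n}N_i$; the sum is infinite if that node is never reached.

By Jensen's inequality over the code, the $\gamma$th moment of the rank is at least $(1+n\ln|\mathcal U|)^{-\gamma}2^{-n\Lambda(\gamma)}$. This grows exponentially if $\gamma>\rho_c$, so the $\mathbb E[N_i^\gamma]$ cannot be uniformly bounded.

*Errors.* Let $Z_u=\sum_{z:z_1=u}F(z)$. Any estimate of $u_1$ at time $n$ errs with probability at least

$$\mathbb E_0\Big[\sum_uZ_u-\max_uZ_u\Big]\ge\mathbb E_0[\min(Z_u,Z_{u'})]\qquad(u\ne u').\tag{6}$$

Put $\rho=\rho_e$. Consider the tilted law in which $\omega$ has law $\tilde\pi=\pi h_\rho^{1+\rho}2^{E_r}$, and $(u,x)$ has conditional density $\tilde f=f^{1/(1+\rho)}/h_\rho$ with respect to $\langle\cdot\rangle_\omega$. Let $g$, $J$ and $D$ be the tilted means of $-\log\tilde f$, $\log f$ and $\log(\tilde\pi/\pi)$.

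The definitions give $D=(1+\rho)g+J+E_r$, and differentiation gives $g=-\Lambda'(\rho)$. Since $\rho$ maximizes $\Lambda$ on $[0,1]$, we have $g\le0$ and $(1-\rho)g=0$. Therefore $D-J-2g=E_r$.

Call a block of $\ell$ branches typical if the three empirical means are within $\epsilon$ of $g$, $J$ and $D$. Let $\Omega$ be the set of observation blocks for which the tilted conditional probability of typicality is at least $1/2$. For large $\ell$ we have $\tilde\pi^\ell(\Omega)\ge1/2$, and so $\pi^\ell(\Omega)\ge2^{-\ell(D+2\epsilon)}$. Given a block in $\Omega$, a node has on average at least $2^{\ell(g-2\epsilon)}$ typical extensions.

Now require that two fixed children $u,u'$ of the root have positive weight, that the next $n$ observation blocks lie in $\Omega$, and that both children have an extension by $n$ typical blocks. The two subtrees are independent given the observations. Lemma 4 and (6), at time $1+n\ell$, give

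$$P_e(n\ell)\ge\frac{1}{Kn^2}\,2^{-n\ell(D-J-2g+7\epsilon)}.$$

Hence $E^*\le E_r$. ∎

### F. Bounds for nearly additive metrics

Assume the setting of Theorem 3. The true letters are IID with law $q=f\mu$. Given $\mathcal F$, a false node has on average $\mu^n(w)$ extensions with letter string $w\in\mathcal A^n$. Define

$$\psi(\alpha)=\liminf_n-\frac1n\log q^n\{\Gamma\le-\alpha n\},\qquad \phi(\lambda)=\limsup_n\frac1n\log\mu^n\{\Gamma\ge-\lambda n\}.$$

The first is the cost for the true path to fall at rate $\alpha$. The second is the growth rate of the false paths that fall no faster than $\lambda$.

**Lemma 5.** *Let $\alpha,\lambda>0$ and $\psi(\alpha)<\infty$.*

(a) *If $\phi(\lambda)>0$, then $\gamma^*\phi(\lambda)\le\lambda\psi(\alpha)/\alpha$.*

(b) *If $\lambda<\alpha$, then $E^*\le\lambda\psi(\alpha)/\alpha+\max\{0,-\phi(\lambda)\}$.*

*Proof.* We may assume $\phi(\lambda)>-\infty$. Fix a small $\epsilon>0$.

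For (b), first replace $\lambda$ by $\lambda-\epsilon$ repeatedly, as long as $\lambda>\epsilon$ and $\phi(\lambda-\epsilon)\ge0$. This only lowers the claimed bound. So in (b) we may assume

$$\lambda\le\epsilon\quad\text{or}\quad\phi(\lambda-\epsilon)<0.\tag{7}$$

Put $\alpha'=\alpha-\epsilon$ and $\lambda'=\lambda+\epsilon$. Choose $k$ and $\ell$ with $\Delta(k)\le\epsilon k$ and $\Delta(\ell)\le\epsilon\ell$, such that the sets

$$A=\{w\in\mathcal A^k:\Gamma(w)\le-\alpha k\},\qquad B=\{w\in\mathcal A^\ell:\Gamma(w)\ge-\lambda\ell\}$$

satisfy $q^k(A)\ge2^{-k(\psi(\alpha)+\epsilon)}$ and $\mu^\ell(B)\ge2^{\ell(\phi(\lambda)-\epsilon)}$.

Let $T=1+n\ell$ and $t_0=1+jk$, with $j$ chosen below. Let $\mathcal D$ be the event that the root has a false child of positive weight, and that the true letters at times $2,\dots,t_0$ form $j$ blocks from $A$. On $\mathcal D$,

$$\Gamma(u_1^t)\le K-\alpha't\qquad(t\le t_0).$$

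Select one such false child. Call a descendant of it at depth $T$ *good* if its last $n$ blocks lie in $B$. All prefixes of a good node have metric at least $-K-\lambda'T$.

Take the least $j$ with $K-\alpha't_0<-K-\lambda'T$. Then $u_1^{t_0}$ cannot be expanded until every good node has been expanded. Also $t_0=\lambda'T/\alpha'+O(1)$, so

$$P(\mathcal D)\ge K^{-1}2^{-T(\psi(\alpha)+\epsilon)\lambda'/\alpha'}.$$

Given $\mathcal F$ and the labels at depth one, the number $Y_n$ of good nodes satisfies Lemma 4 with $m=\mu^\ell(B)$.

(a) Suppose $0<\gamma<\gamma^*$. Then every $N_i$ is finite almost surely, so $u_1^{t_0}$ is eventually expanded. Thus $N_1\ge Y_n$ on $\mathcal D$, and

$$\mathbb E[N_1^\gamma]\ge P(\mathcal D)\,m^{n\gamma}/(Kn)$$

for all $n$. This forces $\gamma(\phi(\lambda)-\epsilon)\le(\psi(\alpha)+\epsilon)\lambda'/\alpha'$. Let $\epsilon\to0$.

(b) For large $n$ we have $t_0<T$. On $\mathcal D\cap\{Y_n\ge1\}$, some prefix of a good node is in the stack until the output at time $T$ is made. That output therefore has metric at least $-K-\lambda'T$, and lies in $\mathcal C_i$ for some $i\le t_0$.

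To obtain an error at a long delay, we show that $i\le\delta T$ is likely, where $\delta=3\epsilon/(\alpha'-\lambda')$. If $\lambda\le\epsilon$, this is automatic, because $t_0\le\delta T$ for large $n$.

Otherwise, suppose $\delta T<i\le t_0$. The string $w$ of the last $L=T-i+1$ letters of the output then satisfies, for large $n$,

$$\Gamma(w)\ge-\lambda'T+\alpha'(i-1)-2K-\Delta(T)\ge-\lambda'L+3\epsilon T-o(T)\ge-(\lambda-\epsilon)L .$$

Here $L\ge T-t_0$ grows linearly in $T$. By (7), the expected number of such nodes, summed over these $i$, tends to zero uniformly given $\mathcal F$. These nodes lie outside $\mathcal C_1$, so their existence is conditionally independent of $Y_n$. Therefore

$$P_e(T-\lfloor\delta T\rfloor)\ge P(\mathcal D)\min(1,m^n)/(Kn).$$

It follows that

$$(1-\delta)E^*\le(\psi(\alpha)+\epsilon)\lambda'/\alpha'+\max\{0,-\phi(\lambda)\}+\epsilon.$$

Restoring the original $\lambda$ on the right can only increase it. Let $\epsilon\to0$, so that $\delta\to0$. ∎

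Let the letters $w_1,w_2,\dots$ be IID with an arbitrary law $P$. Cutting into blocks of length $\ell$ shows that, almost surely, all limit points of $\Gamma(w_1^n)/n$ lie within $\Delta(\ell)/\ell$ of $\mathbb E_P\Gamma(w_1^\ell)/\ell$. Since $\Delta(\ell)=o(\ell)$, the ratio converges to a constant $-\sigma(P)$.

Put $g(P)=\sum_aP(a)\log(\mu(a)/P(a))$. Restricting to $P$-typical strings gives

$$\psi(\alpha)\le D(P\|q)\ \text{ for }\alpha<\sigma(P),\qquad\phi(\lambda)\ge g(P)\ \text{ for }\lambda>\sigma(P).\tag{8}$$

The block estimate also gives

$$|\mathbb E_P\Gamma(w_1^n)+n\sigma(P)|\le\Delta(n).\tag{9}$$

### G. Proof of Theorem 3

Let $P_\rho\propto\mu f^{1/(1+\rho)}$. Direct calculation gives

$$g(P_\rho)=-\Lambda'(\rho),\qquad D(P_\rho\|q)=\Lambda(\rho)-\rho\Lambda'(\rho).$$

Since $\Lambda$ is not linear, $f$ is not constant on $\mathcal A$. Hence $\Lambda''$, which is a negative multiple of the variance of $\log f$ under $P_\rho$, is negative. So $D(P_\rho\|q)$ is strictly increasing in $\rho$.

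Use subscripts $e$ and $c$ for the values of $P$, $D$, $g$ and $\sigma$ at $\rho_e$ and $\rho_c$. Since either $g_e=0$ or $\rho_e=1$,

$$0<D_e<D_c,\qquad D_c=\rho_cg_c,\qquad g_e\le0,\qquad E_r=D_e-g_e .$$

Suppose that $\Gamma$ attains both exponents.

*Step 1: the Pareto exponent fixes $\sigma_c$.* Let $\zeta=\inf_{\alpha>0}\psi(\alpha)/\alpha$, which is finite because $\Gamma$ is proper. Lemma 5(a) and (8) give

$$D_c=\rho_cg_c\le\zeta\max(\sigma_c,0).$$

So $\zeta$ and $\sigma_c$ are positive. By (8) we also have $\zeta\le D_c/\sigma_c$. Multiplying $\Gamma$ by $\zeta$ does not change the decoder, so we may assume $\zeta=1$. Then $\sigma_c=D_c$, and $\psi(\alpha)\ge\alpha$ for all $\alpha>0$.

*Step 2: the error exponent fixes $\sigma_e$.* By (8) and $\psi(\alpha)\ge\alpha$, we have $\sigma_e\le D_e<\sigma_c$. Apply Lemma 5(b) with $\alpha\uparrow\sigma_c$ and $\lambda\downarrow\max(\sigma_e,0)$. This gives

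$$D_e-g_e=E_r\le\max(\sigma_e,0)-g_e .$$

Hence $\sigma_e=D_e$.

*Step 3: an upper bound on a partition sum.* Let

$$Z_n=\sum_{w\in\mathcal A^n}q^n(w)2^{-\Gamma(w)}.$$

Since $\Delta(1)$ is finite, $|\Gamma(w)|\le K|w|$. Divide the range of $-\Gamma(w)/n$ into finitely many intervals of length $\epsilon$. The bound $\psi(\alpha)\ge\alpha$ shows that $Z_n\le2^{\epsilon n+o(n)}$ for every $\epsilon>0$. On the other hand, $Z_{kn}\ge(Z_n2^{-\Delta(n)})^k$. Letting $k\to\infty$ gives

$$\log Z_n\le\Delta(n).\tag{10}$$

*Step 4: a random change point.* Let $J=\lfloor\sqrt n\rfloor$, and let $\tau$ be uniform on $\{J,2J,\dots,J^2\}$. Given $\tau$, draw $w$ from $\nu_\tau=P_c^\tau\times P_e^{n-\tau}$. Let $\nu$ be the resulting law of $w$.

Since $P_c\ne P_e$, the law of each of the first $J$ blocks of length $J$ can be identified with error probability exponentially small in $J$. So $\tau$ can be recovered from $w$ with probability tending to one. By Fano's inequality, $I(\tau;w)=(\tfrac12-o(1))\log n$.

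Steps 1 and 2 and (9) give

$$\mathbb E_{\nu_\tau}\Gamma\le-\tau D_c-(n-\tau)D_e+3\Delta(n)=-D(\nu_\tau\|q^n)+3\Delta(n).$$

Now use Jensen's inequality and the identity $D(\nu\|q^n)=\mathbb E_\tau D(\nu_\tau\|q^n)-I(\tau;w)$:

$$\log Z_n\ge-D(\nu\|q^n)-\mathbb E_\nu\Gamma\ge I(\tau;w)-3\Delta(n).$$

With (10), this gives $\Delta(n)\ge(\tfrac18-o(1))\log n$ for the rescaled metric, which proves Theorem 3. ∎

## References

[1] H. Palaiyanur and A. Sahai, "Sequential decoding for lossless streaming source coding with side information," arXiv:cs/0703120, 2007.

[2] F. Jelinek, "Upper bounds on sequential decoding performance parameters," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] C. Chang, S. Draper and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006.

[4] A. Khina, W. Halbawi and B. Hassibi, "(Almost) practical tree codes," arXiv:1606.02463, 2016.

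[5] J. E. Savage, "Sequential decoding: the computation problem," *Bell Syst. Tech. J.*, vol. 45, 1966.

[6] F. Jelinek, "An upper bound on moments of sequential decoding effort," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[7] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[8] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[9] E. Arıkan and N. Merhav, "Joint source-channel coding and guessing with application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[10] T. Hashimoto and S. Arimoto, "Computational moments for sequential decoding of convolutional codes," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] H. K. Miyamoto, R. Combes and S. Yang, "Mismatched exponents for deterministic and randomised noise-guessing decoding," arXiv:2606.26954, 2026.

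[12] E. Arıkan, "Sequential decoding for multiple access channels," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[16] R. Pavlov, "On non-uniform specification and uniqueness of the equilibrium state in expansive systems," arXiv:1702.02870, 2017.

[17] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
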